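# The Iterated Learning Curve Determines the Cost of Reducing RL to Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Laidlaw, Zhu, Russell and Dragan (2024) explain the success of deep reinforcement learning (RL) by two observations: many environments are solved by $k-1$ steps of value iteration on the random policy's Q-function, and neural networks generalize in-distribution. Their theorem also assumes that the regression algorithm is stable under the biased labels that bootstrapping produces. We ask what generalization gives without stability. Suppose a learner fits each true Q-function to squared error $\ell(m)$ from $m$ unbiased samples. We show that with $A$ actions, the achievable suboptimality is governed by the $k$-fold iterate of the map $r\mapsto A\,\ell(1/r)$. A variant of their SQIRL algorithm attains this rate, and no black-box reduction improves the map by more than a factor polylogarithmic in its query budget. Thus the curve $D/m$ costs about $(AD)^k/\epsilon$ episodes, and an exponent $\beta$ in supervised learning becomes $\beta^k$ in RL. The obstruction also arises for an ordinary learner. Assuming subexponential hardness of Learning With Errors, we construct two-action MDPs whose Q-functions a perceptron learns from $d$ features under every distribution. Their horizon and effective horizon are at most $(\log d)^{0.01}$, yet RL takes time superpolynomial in $d$.

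## 1 Introduction

The effective horizon offers a way to reduce RL to supervised learning. Let $Q^1$ be the Q-function of the uniformly random policy, and let $Q^{j+1}$ be the result of one step of value iteration on $Q^j$. In many benchmarks, acting greedily on $Q^k$ is optimal or nearly so for a small $k$ (Laidlaw et al., 2023; 2024). The SQIRL algorithm exploits this by collecting random rollouts and estimating $Q^1,\dots,Q^k$ with a chain of $k$ regressions.

Only the first regression in the chain has unbiased labels. Each later one is trained on the predictions of its predecessor. The analysis of SQIRL handles this with a *fitted Q-iteration (FQI) condition*: the learner may amplify the error in its labels by at most a factor $\alpha$. Exact least squares over a realizable class of bounded complexity satisfies the condition. But the condition concerns misspecified problems, and good generalization on well-specified problems need not imply it.

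We therefore ask: **if all we know is that each $Q^j$ can be learned in-distribution, what does a low effective horizon give us?**

We answer in three steps.

First, the FQI condition can be removed. We introduce *dithered SQIRL*, which randomizes its labels and gives each successive regression less data. The learner then cannot tell that its labels are biased. Each backup turns an error $r$ into an error $A\,\ell(1/r)$, where $\ell$ is the learning curve (Theorem 3.3).

Second, this seemingly wasteful method is essentially optimal. We prove a matching lower bound for every sufficiently large learning curve, against algorithms that may explore adaptively and submit any datasets they like to the learner (Theorem 4.1). For a curve $m^{-\beta}$ with $\beta<1$, the cost is doubly exponential in $k$. With $\beta=1/2$ and $k=5$, the dependence on the accuracy is $\epsilon^{-32}$.

Third, errors compound even outside the black-box model. Under a lattice assumption, we give MDPs in which a perceptron solves every true regression problem and the random policy explores well, but no polynomial-time algorithm finds a near-optimal policy (Theorem 4.3).

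The stability assumption is therefore an essential part of the explanation that SQIRL provides.

## 2 Setup and Related Work

We consider an episodic MDP with horizon $T$, $A\ge2$ actions, and nonnegative rewards $R_t(s,a)$ that sum to at most 1 along every trajectory. The agent interacts through episodes and cannot reset to a chosen state. We write $J(\pi)$ for the expected return of $\pi$ and $J^*$ for its maximum. The optimal value functions are $Q^*$ and $V^*$.

Let $Q^1$ be the Q-function of the uniformly random policy, and define

$$V^j_t(s)=\max_a Q^j_t(s,a),\qquad Q^{j+1}_t(s,a)=R_t(s,a)+E\big[V^j_{t+1}(s_{t+1})\mid s,a\big].$$

All values after time $T$ are zero. Following Laidlaw et al. (2024), the MDP is *$k$-QVI-solvable* if every policy greedy for $Q^k$ is optimal. Its *$k$-gap* $\Delta_k$ is the infimum of the nonzero values of $V^k_t(s)-Q^k_t(s,a)$. The *stochastic effective horizon* $\bar H$ is the minimum of $\bar H_k=k+\log_A(1/\Delta_k^2)$ over the $k$ for which the MDP is solvable.

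### 2.1 Related work

The closest work is Laidlaw et al. (2024). Given an oracle with statistical error $\tilde O(D/m)$ that satisfies the FQI condition, SQIRL needs $\tilde O(kT^2\alpha^{2(k-1)}A^{\bar H_k}D/\epsilon)$ episodes. If all $Q^j_t$ lie in a class of pseudo-dimension $D$, exact least squares qualifies with $\alpha^2=5$. Classical analyses of FQI instead require the function class to be approximately closed under backups (Munos & Szepesvári, 2008; Chen & Jiang, 2019). The statistical consequences of dropping closure have been studied for offline RL (Xie & Jiang, 2021; Foster et al., 2022). Our obstruction is computational.

Golowich et al. (2024) separate RL from regression in block MDPs, both cryptographically and relative to an oracle. Their hardness comes from exploration, and they note that it disappears when the data cover all policies. Rohatgi & Foster (2025) use the hardness of agnostic halfspace learning to show that well-specified regression does not suffice for reward-free exploration in low-rank MDPs, even with resets. The idea that misspecification can make RL harder than regression is thus already present in their work. We determine its cost as a function of the learning curve and the number of backups, and we obtain hardness where random actions already give coverage. The lower bounds of Kane et al. (2022; 2023) for linear value functions concern deterministic MDPs, which can be solved by trying all $A^T$ action sequences. Our cryptographic bound exceeds every polynomial in $A^T$.

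We borrow several techniques. That a learner using $m$ samples tolerates a corruption rate of order $1/m$ goes back to Kearns & Li (1993). Our $\chi^2$ version resembles the use of Rényi divergence by Bai et al. (2015). Hiding a useful action behind a harmful one is related to the open-loop indistinguishability of Golowich et al. (2024). Approximating lattice decryption by a polynomial threshold function, outside a rare tail, follows Diakonikolas et al. (2022) and Tiegel (2023). The new step in both lower bounds is to repair the wrong labels at one timestep with a rarer hidden decision at the next, so that the difficulty compounds.

## 3 The Iterated Learning Curve and Dithered SQIRL

A *learning curve* is a nonincreasing function $\ell:(0,\infty)\to(0,\infty)$ such that $m\ell(m)$ is nondecreasing and $\ell(1)\ge1$. Examples are $D\log(e+m)/m$ and $Dm^{-\beta}$, for $D\ge1$ and $0<\beta\le1$.

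**Assumption 3.1 (In-distribution generalization).** For each $t\le T$ and $j\le k$, an oracle $\mathrm{Regress}_{t,j}$ maps datasets of triples $(s,a,y)$ with $y\in[-1,2]$ to functions with values in $[0,1]$. Suppose it receives $m$ i.i.d. samples from any distribution with $E[y\mid s,a]=Q^j_t(s,a)$. Then with probability at least $1-\delta_0$, its output satisfies $E[(\hat Q-Q^j_t)^2]\le\ell(m)$ under that distribution.

This is the regression condition of Laidlaw et al. (2024), imposed on every $Q^j$, with a general rate and a slightly wider label range. It promises nothing about biased labels. The wider range is used in the upper bound, and it only strengthens the lower bounds.

**Definition 3.2 (Iterated learning curve).** Let $g(r)=A\,\ell(1/r)$. The *iterated learning curve* is $m\mapsto g^{\circ k}(1/m)$, where $g^{\circ k}$ is the $k$-fold composition of $g$.

### 3.1 Dithered SQIRL

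**Hiding the bias.** Suppose a label $\tilde y\in[0,1]$ has mean squared bias $r$. We *dither* it by replacing it with $2$ with probability $(1+\tilde y)/3$, and with $-1$ otherwise. This preserves its mean. A sample of $1/r$ dithered labels is statistically close to an unbiased sample, so the oracle must achieve error $\ell(1/r)$ on it.

**Chaining the regressions.** Maximizing over actions multiplies the squared error by at most $A$. The labels for the next regression therefore have mean squared bias at most $g(r)$.

> **Algorithm 1 (Dithered SQIRL).** Set $r_0=1/m$ and $r_j=g(r_{j-1})$. For $i=1,\dots,T$:
>
> 1. For $j=1,\dots,k$, let $t=i+k-j$. If $t>T$, set $\hat Q^j_t=0$. Otherwise:
>    - Collect $\lceil 1/r_{j-1}\rceil$ fresh episodes, following $\pi_1,\dots,\pi_{i-1}$ and then acting randomly.
>    - Label $(s_t,a_t)$ with its reward-to-go if $j=1$. If $j>1$, label it with $\min\{1,R_t+\max_a\hat Q^{j-1}_{t+1}(s_{t+1},a)\}$.
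>    - Dither the labels and apply $\mathrm{Regress}_{t,j}$ to obtain $\hat Q^j_t$.
> 2. Let $\pi_i$ be greedy for $\hat Q^k_i$.

**Theorem 3.3 (Upper bound).** *Suppose the MDP is $k$-QVI-solvable and Assumption 3.1 holds. For any integer $m\ge1$, Algorithm 1 uses at most $kTm$ episodes. With probability at least $1-2kT\sqrt{\delta_0}$, it returns a policy with*

$$J^*-J(\pi)\le \frac{2T}{\Delta_k^2}\;g^{\circ k}(1/m).$$

All proofs are in the appendix. For $\ell(m)=Dm^{-\beta}$, we have

$$g^{\circ k}(1/m)=(AD)^{\Sigma}\,m^{-\beta^k},\qquad \Sigma=1+\beta+\dots+\beta^{k-1}.$$

When $\beta=1$, Theorem 3.3 gives the original SQIRL bound with $\alpha^2$ replaced by $D$. Table 1 compares the rates, including the lower bounds of the next section.

| What is known about the oracle | Episodes sufficient | Episodes necessary |
|---|---|---|
| Rate $D/m$ and the FQI condition (Laidlaw et al., 2024) | $\tilde O(\alpha^{2(k-1)}A^kD/\epsilon)$ | — |
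| Rate $D/m$ only | $O((AD)^k/\epsilon)$ | $\Omega(A^{-1}(AD/K)^k/\epsilon)$ |
| Rate $Dm^{-\beta}$ only | $O\big([(AD)^\Sigma/\epsilon]^{\beta^{-k}}\big)$ | $\Omega\big(A^{-1}[(AD/K)^\Sigma/\epsilon]^{\beta^{-k}}\big)$ |

*Table 1: Episode complexity with $k$, $\beta$, $T$ and $\Delta_k$ treated as constants. The factor $K$ is polylogarithmic in the query budget. The lower bounds assume $D\ge K$ and $\epsilon\le1/128$.*

## 4 Lower Bounds

**Black-box reductions.** A black-box algorithm must work for every MDP and oracle that together satisfy Assumption 3.1. It may use unlimited computation and submit arbitrary inputs and labels. We bound only its number of episodes and its *query budget* $W$, the total number of examples it passes to the oracle. A budget is natural because exponentially many calls can turn a realizable learner into an agnostic one (Hopkins et al., 2022).

**Theorem 4.1 (Matching lower bound).** *There is a universal constant $C$ with the following property. Let $A,W\ge2$, $k,N\ge1$ and $0<\delta_0\le1/2$. Put $\kappa=\lceil C\log(W/\delta_0)\rceil$ and $K=256\kappa^2$. Let $\ell$ be a learning curve with $\ell(1)\ge K$, and suppose that*

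$$\mu:=(g/K)^{\circ k}\Big(\frac1{AN}\Big)\le\frac12 .$$

*Consider any algorithm that uses at most $N$ episodes and has query budget $W$. There are a $k$-QVI-solvable MDP with $T=k+1$ and $\Delta_k\ge1/32$, and an oracle satisfying Assumption 3.1, on which $J^*-J(\pi)\ge\mu/32$ with probability at least $1/4$.*

Solving $\mu=64\epsilon$ for $N$ gives the last column of Table 1. If $W/\delta_0\le\exp(D^{o(1)})$, then $K=D^{o(1)}$, so the exponents of both $D$ and $1/\epsilon$ in Theorem 3.3 are optimal. These MDPs have $\bar H\le k+10$.

The construction uses two rare kinds of hidden state. A *fork* has one good and one bad action, whose effects cancel for an agent that cannot tell them apart. A *door* has an action that leads to a fork. Until the forks at time $t+1$ are learned, the doors at time $t$ are labeled wrongly. Doors are just common enough that any dataset large enough to learn the forks at time $t$ contains several of them. On such a dataset the oracle is entitled to fail.

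**An ordinary learner.** The oracle in Theorem 4.1 is adversarial. We next show that no algorithm, black-box or otherwise, can in general convert efficient regression into efficient RL. We use the subexponential form of Learning With Errors (Regev, 2005) with binary secrets. Reductions from the uniform-secret problem to the binary-secret problem lose only a logarithmic factor in the dimension (Brakerski et al., 2013; Micciancio, 2018).

**Assumption 4.2 (Subexponential LWE).** For every $\tau>0$ there are an odd modulus $q$ with $n\le q\le\mathrm{poly}(n)$ and a distribution $\chi$ on the integers in $[-q/5,q/5]$ such that the following holds for large $n$. Draw $\mathbf z$ uniformly from $\{\pm1\}^n$. No circuit of size $2^{n^{1-\tau}}$ distinguishes independent samples $(\mathbf u,\langle\mathbf u,\mathbf z\rangle+e \bmod q)$ from uniform samples with advantage $1/n$. Here $\mathbf u$ is uniform in $\mathbb Z_q^n$ and $e\sim\chi$.

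**Theorem 4.3 (Bootstrapping is computationally hard).** *Suppose Assumption 4.2 holds, and fix $\zeta\in(0,1)$. For infinitely many $d$ there is a family of two-action $k$-QVI-solvable MDPs, with a known feature map of dimension at most $d$, such that:*

1. *Both $T$ and $\bar H_k$ are at most $(\log d)^\zeta$.*
2. *For every $\delta_0$, a single perceptron algorithm satisfies Assumption 3.1 for every MDP in the family, with $\ell(m)=3\sqrt{d/m}/\delta_0$. It uses $O(md)$ arithmetic operations.*
3. *Let $\epsilon=2^{-(\log d)^\zeta}$. Consider any RL algorithm that runs in time $\mathrm{poly}(d)$ and outputs its policy as a circuit. For large $d$, there is an MDP in the family on which its output fails to be $\epsilon$-optimal with probability at least $1/4$.*

Exploration is easy in these MDPs, since the random policy covers every other policy up to a factor $2^T=d^{o(1)}$. Estimation is also easy. The Q-functions lie in a known finite class of log-cardinality $\mathrm{polylog}(d)$, so SQIRL with exhaustive least squares needs only $d^{o(1)}$ episodes. The difficulty lies in computing the chain of backups.

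## 5 Conclusion

In-distribution generalization alone suffices for RL in a $k$-QVI-solvable MDP, and its worst-case black-box cost is the $k$-fold iterate of the learning curve. A bound polynomial in $A^{\bar H}$ requires a further property of the learner, such as the FQI condition. This suggests measuring how trained networks respond to small, structured biases in their labels.

Our results are worst-case and do not show that errors compound in existing benchmarks. The cryptographic bound is superpolynomial but does not reach the doubly exponential black-box rate. Whether that rate follows from a standard assumption remains open.

# Appendix

## A A perceptron regression oracle

The learner in Theorem 4.3 fits three-valued functions with two linear thresholds. Its residual update is in the style of Kalai & Sastry (2009), and its choice of mixing weight follows the idea of defensive forecasting (Vovk et al., 2005).

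**Lemma A.1.** *Let $Q=v+\theta h$, where $h$ takes values in $\{-1,0,1\}$, the numbers $v$ and $\theta>0$ are known, and $v\pm\theta\in[0,1]$. Let $\phi$ be a feature map into the unit ball of $\mathbb R^d$. Suppose there are unit vectors $\omega^\pm_*$ such that:*

- *$\langle\omega^+_*,\phi\rangle\ge\gamma$ where $h=1$, and $\langle\omega^+_*,\phi\rangle\le-\gamma$ elsewhere;*
- *$\langle\omega^-_*,\phi\rangle\le-\gamma$ where $h=-1$, and $\langle\omega^-_*,\phi\rangle\ge\gamma$ elsewhere.*

*From $m$ i.i.d. samples with unbiased labels in $[-1,2]$, one can compute in $O(md)$ operations a predictor whose expected squared error is at most $3/(\gamma\sqrt m)$.*

*Proof.* Maintain $\omega=(\omega^+,\omega^-)$, initially zero. On input $\phi$, choose $(\hat h,\nu)$ by the first rule that applies:

- If $\langle\omega^+,\phi\rangle\ge0$, take $(\hat h,\nu)=(1,1)$.
- If $\langle\omega^-,\phi\rangle\le0$, take $(\hat h,\nu)=(-1,0)$.
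- Otherwise take $\hat h=0$ and the $\nu\in(0,1)$ with $\nu\langle\omega^+,\phi\rangle+(1-\nu)\langle\omega^-,\phi\rangle=0$.

Predict $\hat Q=v+\theta\hat h$. Put $\psi=(\nu\phi,(1-\nu)\phi)$ and update $\omega\leftarrow\omega+(y-\hat Q)\psi$. With $\omega_*=(\omega^+_*,\omega^-_*)$, in each of the three cases

$$(Q-\hat Q)\langle\omega,\psi\rangle\le0,\qquad (Q-\hat Q)\langle\omega_*,\psi\rangle\ge\gamma|Q-\hat Q|.$$

Since $|y-\hat Q|\le2$ and $\|\psi\|\le1$, the first inequality gives $E\|\omega\|^2\le4m$ after $m$ steps. Writing $\hat Q_i$ for the predictor used at step $i$, the second gives

$$\gamma\sum_{i=1}^mE|Q-\hat Q_i|\le E\langle\omega_*,\omega\rangle\le\sqrt{8m}.$$

Output the average of the $\hat Q_i$. Its expected absolute error is at most $3/(\gamma\sqrt m)$, and its squared error is no larger. ∎

## B Proofs

### B.1 Proof of Theorem 3.3

**Lemma B.1.** *Let $Q=Q^j_t$. Suppose $\tilde y\in[0,1]$ and $E\big[(E[\tilde y\mid s,a]-Q(s,a))^2\big]\le r$. Given $\lceil1/r\rceil$ i.i.d. dithered samples, the oracle has squared error at most $\ell(1/r)$ with probability at least $1-2\sqrt{\delta_0}$.*

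*Proof.* Let $P'$ be the law of one dithered sample. Let $P$ have the same marginal on $(s,a)$, with labels in $\{-1,2\}$ of conditional mean $Q$. The conditional probabilities of the label 2 are $p'=(1+E[\tilde y\mid s,a])/3$ and $p=(1+Q)/3$. Since $p(1-p)\ge2/9$,

$$\chi^2(P'\|P)=E\,\frac{(p'-p)^2}{p(1-p)}\le\frac{\min\{r,1\}}2 .$$

The likelihood ratio of the whole sample therefore has second moment $(1+\chi^2)^{\lceil1/r\rceil}\le e$ under $P$. Under $P$, the error exceeds $\ell(1/r)$ with probability at most $\delta_0$. By Cauchy–Schwarz, the same event has probability at most $\sqrt{e\delta_0}$ under $P'$. ∎

*Proof of Theorem 3.3.* The conditions on $\ell$ give $g(r)\ge\min\{r,1\}$. Hence every $r_j\ge1/m$, which bounds the number of episodes.

Fix $i$. Let $\|\cdot\|$ be the $L_2$ norm under the policy that follows $\pi_1,\dots,\pi_{i-1}$ and then acts randomly. Actions at times $t\ge i$ are uniform, so

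$$\|\hat V^j_t-V^j_t\|^2\le E\sum_a\big(\hat Q^j_t-Q^j_t\big)^2(s_t,a)=A\|\hat Q^j_t-Q^j_t\|^2, \tag{1}$$

where $\hat V^j_t=\max_a\hat Q^j_t$.

We show by induction on $j$ that $A\|\hat Q^j_t-Q^j_t\|^2\le r_j$ for $t=i+k-j$. This is trivial if $t>T$. For $j=1$ the labels are unbiased. For $j>1$, the exact target $R_t+V^{j-1}_{t+1}(s_{t+1})$ lies in $[0,1]$, so clipping does not increase the distance to it. Jensen's inequality, (1) and the inductive hypothesis bound the mean squared bias by $r_{j-1}$.

In both cases the episodes are fresh, so Lemma B.1 applies conditionally on the past. It gives error at most $\ell(1/r_{j-1})=r_j/A$. A union bound over the at most $kT$ calls gives the stated probability.

If $\pi_i(s)$ is not greedy for $Q^k_i$, the absolute errors at $\pi_i(s)$ and at a greedy action sum to at least $\Delta_k$. Thus $\sum_a(\hat Q^k_i-Q^k_i)^2(s,a)\ge\Delta_k^2/2$. By Markov's inequality, this has probability at most $2r_k/\Delta_k^2$ under $\pi$.

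Finally, take a $Q^k$-greedy policy that agrees with $\pi$ wherever $\pi$ is greedy. It is optimal, and its trajectory can be coupled to equal that of $\pi$ except with probability $2Tr_k/\Delta_k^2$. Returns lie in $[0,1]$, so the theorem follows. ∎

### B.2 Proof of Theorem 4.1

Both lower bounds use the following template, with $T=k+1$. At each time $t\le k$ there are *named* states $x$ and two public states, hi and lo. The initial state is named. An instance specifies *biases* $b_t(x,a)\in[-1,1]$ with $\sum_ab_k(x,a)=0$. For $t<k$ it also specifies *successor laws* $p_t(\cdot\mid x,a)$ on named states. The dynamics are:

- From a named state at time $t<k$, with probability $1/2$ the next state is drawn from $p_t(\cdot\mid x,a)$. Otherwise it is hi with probability $(1+b_t(x,a))/2$, and lo with the remaining probability.
- The states hi and lo persist until time $k$.
- At time $k$ the agent moves to a state win or lose. From a named state it wins with probability $1/2+b_k(x,a)/8$. From hi, the first action wins and the second loses. In every other case it wins with probability $1/2$.
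- The only reward is 1, paid at win at time $k+1$ for any action.

**Lemma B.2.** *In the template, $Q^j_t\equiv1/2$ if $t+j\le k$, and $Q^j_t=Q^*_t$ otherwise. In particular, the MDP is $k$-QVI-solvable. At named states,*

$$Q^*_k=\tfrac12+\tfrac18b_k,\qquad Q^*_t=\tfrac38+\tfrac18b_t+\tfrac12E_{x'\sim p_t}V^*_{t+1}(x')\quad(t<k). \tag{2}$$

*Proof.* The function $Q^j_t$ is the best value attainable when all actions from time $t+j$ on are random. A random action at time $k$ wins with probability $1/2$ from every state, which gives the first case. The action at time $k+1$ is irrelevant, which gives the second. Equation (2) follows from $V^*(\text{hi})=1$ and $V^*(\text{lo})=1/2$. ∎

The only unknown regression targets are thus the functions $Q^*_t$ on named states. Our oracles return the known values everywhere else.

**The MDP.** Put $\mu_{k+1}=1/(AN)$ and $\mu_t=g(\mu_{t+1})/K$, so that $\mu_1=\mu$. Since $\ell(1)\ge K$, we have $g(r)/K\ge A\min\{r,1\}$. As $\mu_1\le1/2$, it follows that

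$$A\mu_{t+1}\le\mu_t\le\tfrac12\qquad(t\le k).$$

A *tag* consists of a kind (plain, fork or door) and an ordered pair $(a^+,a^-)$ of distinct actions. There are no doors at time $k$. The named states at each time form a copy of $\{1,\dots,M\}$. Independently for each time, allocate disjoint uniformly random sets of $L$ names to the tags. Unallocated names are plain and unreachable. We take $L$ large and then $M$ much larger.

To draw a state of a given kind, draw its pair uniformly and then one of its $L$ names uniformly. A *background* state at time $t$ is a door with probability $\rho_t$ and is otherwise plain. Here $\rho_t=A\mu_{t+1}$ for $t<k$, and $\rho_k=0$. The instance is as follows:

- The initial state is a fork with probability $\mu_1$, and otherwise background.
- At a fork, $b_t(x,a^\pm)=\pm1$. All other biases are zero.
- The successor of action $a^+$ at a door is a fork. All other successors are background.

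By (2), $Q^*_t$ equals a known constant $v_t$ on named states, with two exceptions. It is $v_t\pm1/8$ for $a^\pm$ at a fork, and $v_t+c_t$ for $a^+$ at a door. Here $c_k=0$ and

$$c_t=\tfrac12\big(\tfrac18-\rho_{t+1}c_{t+1}\big)\in\big[\tfrac3{64},\tfrac1{16}\big]\qquad(t<k).$$

Distinct possible values of $Q^*_t$ on named states therefore differ by more than $1/32$, and $\Delta_k\ge1/32$.

**The oracle.** Call an input $(x,a)$ *marked* if $x$ is a fork or a door and $a\in\{a^+,a^-\}$. Given a dataset of size $m$ for the target $Q^*_t$, let $Z$ count its distinct marked inputs, and let $Z'$ count those at doors. Define

$$Y=\sum\pm\big(y-v_t-c_t/2\big).$$

The sum runs over the $Z'$ marked door inputs, the sign is that of $a^\pm$, and $y$ is the label at the input's first occurrence. The dataset *passes* if $Z'<\kappa$ or $Y\ge Z'/128$.

The oracle returns $Q^*_t$ if $m>W$, or if the dataset passes and

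$$Z\ge\frac{m\ell(m)}{8\kappa}. \tag{3}$$

Otherwise it returns the *table predictor*. At an input that occurs at least $\kappa$ times, this rounds the mean label to the nearest possible value. At other named inputs it predicts $v_t$. The table predictor does not depend on the allocation of names.

**Lemma B.3.** *For large $C$ and every allocation, the oracle satisfies Assumption 3.1.*

*Proof.* We may assume $m\le W$. Call an input *light* if its probability $p$ satisfies $mp<2\kappa$. Outside an event of probability $O(We^{-\Omega(\kappa)})$, three facts hold.

1. Every input that is not light occurs at least $\kappa$ times, by a Chernoff bound.
2. Every input that occurs at least $\kappa$ times is rounded correctly, by Hoeffding's inequality.
3. The dataset passes. Given the inputs, the terms of $Y$ are independent and bounded, with mean $c_t/2\ge1/64$, so Hoeffding's inequality applies again.

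The table predictor then errs only on light marked inputs. If their total probability is at most $\ell(m)$, both possible outputs are accurate enough.

Suppose instead that their total probability exceeds $\ell(m)$. A light input occurs with probability at least $\frac12\min\{1,mp\}\ge mp/(4\kappa)$. Hence

$$EZ\ge\frac{m\ell(m)}{4\kappa}\ge64\kappa .$$

Occupancy indicators are negatively associated and so obey Chernoff bounds (Dubhashi & Ranjan, 1998). Thus (3) holds except with probability $e^{-8\kappa}$, and the oracle returns $Q^*_t$. For large $C$, the total failure probability is at most $\delta_0$. ∎

Now fix an algorithm and draw the allocation at random. In the *ideal experiment*, names are drawn without replacement and the oracle always returns the table predictor. The algorithm's *view* consists of its random seed and all its observations. A *reduced tag* is a tag with the order of its pair forgotten if its kind is fork.

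**Lemma B.4.** *Fix $t\le k$. In the ideal experiment, conditionally on the view, the reduced tags of the visited named states at time $t$ are independent. Each is a fork with probability $f_t\le\mu_t$ and a door with probability $(1-f_t)\rho_t$. Its pair is uniform given its kind.*

*Proof.* The observed names are uniformly random distinct names, independent of the tags, so we may count them as part of the seed. Fix the seed and the earlier episodes.

The current episode reveals the time at which it leaves the named states, and one bit drawn at that time (hi or lo, or win or lose). Its later observations carry no further information about tags. The leaving time is determined by independent fair coins, and the actions up to that time are fixed by our conditioning.

Any fixed action equals $a^+$ at a door with probability $1/A$. The tag at time $t$ therefore has the stated law, with $f_1=\mu_1$ and $f_{t+1}=(1-f_t)\rho_t/A\le\mu_{t+1}$.

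The bit is fair given all reduced tags, because the order of the pair at a fork is a fair coin that affects nothing else. Observing the bit thus leaves the law of the reduced tags unchanged. Later episodes depend on this one only through its observations, which gives independence. ∎

*Proof of Theorem 4.1.* The real and ideal experiments can be coupled to agree unless a name repeats, or some query in the ideal experiment both passes and satisfies (3). A name repeats with probability at most $kN^2/L$.

Condition on the ideal view, which fixes all queries. The allocated names that were never visited are uniformly distributed among the unvisited names. So the queries mention one of them with probability at most $3A^2LW/(M-N)$. Apart from this event, only visited states contribute to $Z$, $Z'$ and $Y$, and we count only those contributions below.

Consider a query of size $m$ for time $t$, containing $U$ distinct inputs at visited named states. If $U=0$, then (3) fails. Otherwise, by Lemma B.4, $Z$ and $Z'$ are each a sum over states of independent variables in $[0,2]$, and

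$$EZ\le\frac{4U\mu_t}A,\qquad EZ'\ge U\mu_{t+1}\quad\text{if }t<k .$$

*Case 1: $U\ge2\kappa/\mu_{t+1}$.* Since $U\le AN=1/\mu_{k+1}$, we have $t<k$. Then $EZ'\ge2\kappa$, so $Z'\ge\kappa$ except with probability $e^{-\Omega(\kappa)}$. Condition further on the kinds and the unordered pairs. The orders at the doors remain independent fair coins, so $Y$ is a sum of at most $Z'$ independent symmetric terms bounded by 4. By Hoeffding's inequality, the query passes with probability $O(e^{-\Omega(\kappa)})$.

*Case 2: $U<2\kappa/\mu_{t+1}$.* The two monotonicity conditions on $\ell$ give

$$\ell(U)\ge\frac{\ell(1/\mu_{t+1})}{2\kappa}=\frac{K\mu_t}{2\kappa A}.$$

Therefore

$$\frac{m\ell(m)}{8\kappa}\ge\frac{U\ell(U)}{8\kappa}\ge\frac{16U\mu_t}A\ge4EZ .$$

The left side is also at least $K/(8\kappa)=32\kappa$. So (3) requires $Z\ge2EZ+16\kappa$, which has probability at most $e^{-8\kappa}$ by a Chernoff bound.

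There are at most $W$ nonempty queries. For large $C$, $L$ and $M$, the two experiments therefore agree with probability at least $0.96$.

Let $\mathrm{err}(\pi)$ be the probability that the output policy does not choose $a^+$ at a random time-1 fork. In the ideal experiment, an unvisited name with any given tag is uniform among the unvisited names, conditionally on the view. Thus $E\,\mathrm{err}\ge1-1/A-N/L$.

For large $L$, it follows that $E\,\mathrm{err}\ge0.45$ in the real experiment, so $\mathrm{err}\ge1/4$ with probability more than $1/4$. By averaging, this holds for some fixed allocation. Every such error loses at least $1/8$, so on this event $J^*-J(\pi)\ge\mu_1/32$. ∎

### B.3 Proof of Theorem 4.3

Set $\tau=\zeta/10$, $\lambda=\lceil n^{1-2\tau}\rceil$ and $k=\lceil n^{3\tau}\rceil+1$. Take $q$ and $\chi$ from Assumption 4.2, and let $n$ be large. Residues modulo $q$ are represented by integers of absolute value below $q/2$.

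**Encryption.** Under a key $\mathbf z$, let $\mathrm{Enc}(+1)$ be an LWE sample. Let $\mathrm{Enc}(-1)$ be an LWE sample with $(q-1)/2$ added to its last coordinate modulo $q$. For a ciphertext $\mathbf c=(\mathbf u,u_0)$, define the integer

$$w_{\mathbf z}(\mathbf c)=u_0-\langle\mathbf u,\mathbf z\rangle,$$

without reduction modulo $q$. Let $\mathrm{Dec}(w)=+1$ if $w$ is within $q/4$ of a multiple of $q$, and $\mathrm{Dec}(w)=-1$ otherwise. Decryption is always correct.

By the symmetry of $\mathbf u$, the law of $w$ for each message does not depend on the key. Let $w^\circ$ be its most likely value under $\mathrm{Enc}(+1)$, and let $p\ge1/((n+1)q)$ be the probability of that value. Under $\mathrm{Enc}(-1)$ the value $w^\circ$ never occurs.

Call $w$ a *tail* value if $|w|>(\lambda+1)q$. By Hoeffding's inequality, for either message a tail has probability at most $\eta=2e^{-2\lambda^2/n}$. Our parameters give $\eta^{k-1}\le\exp(-n^{1-\tau})$.

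**The MDP.** We use the template with actions $a\in\{\pm1\}$ and independent uniform keys $\mathbf z_t,\mathbf z'_t$ for $t\le k$. A named state at time $t$ is a pair of ciphertexts $(\mathbf c,\mathbf c')$. Write

$$w=w_{\mathbf z_t}(\mathbf c),\qquad w'=w_{\mathbf z'_t}(\mathbf c'),\qquad\xi=\mathrm{Dec}(w').$$

The state is a *fork* if $w=w^\circ$. Let $\theta_t=(p/4)^{k-t}$, and define

$$\sigma_t(w',a)=\begin{cases}a\xi&\text{if $w'$ is not a tail,}\\ +1&\text{if $w'$ is a tail and $t<k$,}\\ a&\text{if $w'$ is a tail and $t=k$.}\end{cases}$$

The instance is as follows:

- At a fork, $b_t=\theta_ta\xi$ for $t<k$, and $b_k=\sigma_k$. All other biases are zero.
- For $t<k$, an input $(x,a)$ is a *door* if $x$ is a fork, $w'$ is a tail, and $a\xi=-1$.
- In each newly drawn named state, $\mathbf c'$ encrypts a fresh fair sign. The ciphertext $\mathbf c$ encrypts $+1$ at time 1 and after a door, and encrypts $-1$ otherwise.

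**Lemma B.5.** *There are constants $v_t$, independent of the keys, such that at named states*

$$Q^*_t=v_t+\frac{\theta_t}8\,h_t,\qquad h_t=\mathbf 1\{w=w^\circ\}\,\sigma_t(w',a).$$

*Moreover, each $h_t$ satisfies the hypothesis of Lemma A.1 for a feature map independent of the keys, with dimension and $1/\gamma^2$ at most $n^{O(\lambda)}$.*

*Proof.* The formula holds at $t=k$ by (2). Suppose it holds at $t+1$. Since $\max_a\sigma_{t+1}=1$, we have $V^*_{t+1}=v_{t+1}+\theta_{t+1}/8$ at forks, and $V^*_{t+1}=v_{t+1}$ at other named states.

The successor of a door is a fork with probability $p$, and other successors are never forks. In (2), a door therefore gains $p\theta_{t+1}/16=2\theta_t/8$. This changes its contribution from $-\theta_t/8$ to $+\theta_t/8$, exactly as $\sigma_t$ requires. The formula holds at $t$ with $v_t=3/8+v_{t+1}/2$.

For each $a$, the function $\sigma_t(\cdot,a)$ changes sign $O(\lambda)$ times on the integers. If the changes occur between $w_i$ and $w_i+1$, then it is the sign of

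$$P_a(w')=\pm\prod_i(2w'-2w_i-1).$$

On all states, $1\le|P_a|\le B$ for some $B=n^{O(\lambda)}$. Define

$$G^\pm_a=P_a(w')\mp2B(w-w^\circ)^2 .$$

Then $G^+_a\ge1$ where $h_t=1$, and $G^+_a\le-1$ elsewhere. Likewise $G^-_a\le-1$ where $h_t=-1$, and $G^-_a\ge1$ elsewhere.

These polynomials have degree $O(\lambda)$ in the $2n+2$ coordinates of the state. The number of monomials of that degree, their values, and the coefficients are all bounded by $n^{O(\lambda)}$. Let $\phi$ list the monomials in one block per action, scaled by a constant to lie in the unit ball. Normalizing the coefficient vectors gives $\gamma\ge n^{-O(\lambda)}$. ∎

*Proof of Theorem 4.3.* Choose $d=n^{\Theta(\lambda)}$ to bound both the dimension and $1/\gamma^2$. Part 2 follows from Lemmas B.2, B.5 and A.1 and Markov's inequality. At public states the learner predicts the known value and makes no update, which preserves both inequalities in the proof of Lemma A.1.

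By Lemma B.5, $\Delta_k\ge\theta_1/4=n^{-O(k)}$. Thus $T$ and $\bar H_k$ are $O(n^{3\tau}\log n)$, while $(\log d)^\zeta\ge n^{8\tau}$. This proves part 1.

For part 3, let $S=2^{n^{1-3\tau/2}}$, which exceeds every polynomial in $d$. Run an algorithm with time at most $S$ on the MDP. Then draw a fresh time-1 state conditioned on being a fork, and declare *success* if the output policy chooses $a=\xi$ there. We show that success has probability at most $1/2+o(1)$.

Given the keys, this experiment and the modifications below can be simulated by circuits of size $\mathrm{poly}(S)\le2^{n^{1-\tau}}$. The test state is obtained by rejection sampling. Truncating that sampling and rounding the key-independent probabilities causes negligible error. Suppose a key is used only to encrypt messages known to the simulator. By Assumption 4.2, we can then replace its ciphertexts with uniform ones, changing the success probability by $O(1/n)$.

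Call time $t$ *blank* if its named states are uniform pairs, however they were reached, and its biases are zero. We make the times blank from last to first.

*Time $k$.* A fork at any time after the first can be reached only through a door. So $\mathbf c$ encrypts $+1$ at time $k$ only if the episode passed through doors at all earlier times. This requires $k-1$ fresh tail values, so it happens in some episode with probability at most $S\eta^{k-1}=o(1)$. We may therefore always encrypt $-1$. The biases at time $k$ are then zero, and both keys are used only for encryption. Replacing their ciphertexts makes time $k$ blank.

*Time $t$ with $1<t<k$, once all later times are blank.* Whether an input at time $t$ is a door no longer affects anything. We make three changes in order.

1. The simulator chooses $\xi$ itself, so it needs $\mathbf z'_t$ only for encryption. Replace each $\mathbf c'$ with a uniform ciphertext, still using the privately chosen $\xi$ in the bias.
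2. Each $\xi$ is now a fresh fair sign that appears only in one bias, and the transition probabilities are affine in that bias. Setting the biases to zero leaves the distribution of the experiment unchanged.
3. The simulator no longer needs to recognize forks, so it needs $\mathbf z_t$ only for encryption. Replace each $\mathbf c$ with a uniform ciphertext.

*Time 1.* Apply only the first change, including to the test state. The sign $\xi$ of the test state is now independent of the policy and its input, so success has probability exactly $1/2$.

In the original experiment, success therefore has probability at most $1/2+O(k/n)+o(1)=1/2+o(1)$.

Let $\mathrm{err}(\pi)$ be the probability that $\pi$ chooses $a\ne\xi$ at a random time-1 fork. We have shown $E\,\mathrm{err}\ge1/2-o(1)$, so $\mathrm{err}\ge1/4$ with probability at least $1/3-o(1)$. By averaging, this holds for some fixed keys.

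The initial state is a fork with probability $p$, and an error at a fork without a tail loses $\theta_1/4$. Hence, with probability at least $1/4$,

$$J^*-J(\pi)\ge p\Big(\frac14-\eta\Big)\frac{\theta_1}4=n^{-O(k)}>2^{-(\log d)^\zeta}.$$

This proves part 3. ∎
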